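# A Tight U-Shaped Batch-Size Law for Accumulated Decoupled Learning on Realizable Smooth Convex Losses Just Above Critical Staleness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accumulated decoupled learning (ADL) trains the modules of a network in parallel with stale gradients, and accumulates several batches before each update. We study what the accumulated batch size $B$ costs in test loss. The losses are realizable, smooth and convex, the learning rate is constant, and batches are drawn with replacement from $n$ samples. The answer depends on a number $\rho$ formed from the learning rate, the momentum and the averaged staleness. If $\rho<1$, then $n$ updates give test loss $O(1/n)$ for every $B$. If $\rho>1$ and $C\ln n\le B\le n$, the worst-case test loss after $n$ updates, over problems of any dimension, is at least of order
$$\frac1B+\Big(\frac{B}{n\ln n}\Big)^2 .$$
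When staleness or momentum is present and $\rho$ lies in an interval just above $1$, we prove a matching upper bound, while the training loss remains $O(1/n)$. In this interval small and large batches both overfit, and the best batch size has order $(n\ln n)^{2/3}$. Constants depend only on the normalized learning rate, the momentum and the averaged staleness.

## I. Introduction

Decoupled learning cuts a network into $K$ modules that work on different batches at the same time. Each module then updates with stale gradients. Zhuang, Lin and Toh [1] proposed ADL, which accumulates $M$ batches per update and so divides the averaged staleness by $M$. They observed that a run with strong staleness can converge and still have a worse test error. They also cautioned that accumulation enlarges the batch, which may harm generalization [2].

Their analysis concerns gradients of the training loss, so it cannot describe either effect. This paper asks how the test loss depends on the accumulated batch size when the gradients are stale.

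We answer this question for realizable smooth convex losses. In this class ordinary SGD with a suitable learning rate attains test loss $O(1/n)$ at every batch size. Write $\rho$ for the quantity defined in (3) below. The contributions of this work are:

- **A lower bound for every $\rho>1$.** Multi-pass ADL can have test loss of order $1/B+(B/(n\ln n))^2$. The first term does not decrease with $n$.
- **A matching upper bound for $\rho$ slightly above $1$,** when staleness or momentum is present. It holds although small perturbations can grow exponentially in this range.
- **A baseline for $\rho<1$.** There the test loss after $n$ updates is $O(1/n)$, whatever the batch size.

These are worst-case results. The hard problems have dimension at least exponential in $n$, and we make no claim about nonconvex losses.

## II. Related Works

### A. Delayed Gradient Based Methods

Convergence and linear stability of pipelined training are studied in [1], [3]–[5]. Accumulation is also used to limit staleness in [6]. Giladi et al. [7] relate the generalization gap of asynchronous training to the linear stability of minima. These analyses do not give rates for the test loss.

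### B. Stability Based Bounds

Hardt, Recht and Singer [8] bounded the generalization error of SGD through its stability. Lei and Ying [9] obtained fast rates under low noise, and we use their way of turning parameter distances into test loss. Deng et al. [10] treat delayed SGD on quadratics, where their bounds improve with the delay. Lei, Wang and Yuan [11] treat momentum under step-size restrictions.

The closest work is by Attia and Koren [12], who showed that Nesterov's method is exponentially unstable on smooth convex losses. We borrow their idea of placing time-varying curvature along a trajectory. Their result concerns stability and does not determine the test loss.

### C. Overfitting in Convex Learning

Overfitting constructions for nonsmooth convex losses appear in [13]–[18]. Three of our ingredients come from this line: penalizing directions that the sample does not see, encoding the sample in the iterate, and realizing prescribed trajectories by convex interpolation. Smoothness limits how quickly trajectories can separate, so our construction needs an amplifier and a source of energy for it.

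Our upper bounds use virtual iterates [19] and frequency-domain inequalities in the manner of [20], [21]. The condition $\rho<1$ is the classical circle criterion applied to ADL.

## III. Preliminaries

### A. Learning with Gradient Accumulation

Let $S=(x_1,\dots,x_n)$ be i.i.d. samples. The test loss and the training loss are
$$F(\theta)=\mathbb E_x f(\theta;x),\qquad F_S(\theta)=\frac1n\sum_i f(\theta;x_i).$$
The vector $\theta$ has one block for each of the $K$ modules.

Every batch consists of $b$ indices drawn independently and uniformly from $\{1,\dots,n\}$. For $0\le j<M$, let $g^{tM+j}=g^{t,j}$ be the mean gradient of batch $tM+j$ at $\theta_t$. Gradients with negative index are zero. Starting from $\theta_0=v_{-1}=0$, ADL with learning rate $\gamma>0$ and momentum $\beta\in[0,1)$ is
$$[v_t]_k=\beta[v_{t-1}]_k+\frac1M\sum_{j=0}^{M-1}\big[g^{tM+j-2(K-k)}\big]_k,\qquad \theta_{t+1}=\theta_t-\gamma v_t, \tag{1}$$
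where $[\cdot]_k$ denotes block $k$. This is the update of [1], with the momentum used in its experiments. We write
$$B=bM,\qquad N=\frac{n\ln n}{B},\qquad \bar\theta_T=\frac1T\sum_{t<T}\theta_t .$$
Thus $N$ is roughly the number of updates needed to see every sample.

### B. Smooth Convex Interpolation

A *jet* is a triple $J=(\theta,g,f)$ of a point, a gradient and a value. For $\ell>0$, the *slack* of an ordered pair of jets is
$$\operatorname{sl}(J,J')=f-f'-\langle g',\theta-\theta'\rangle-\frac{\|g-g'\|^2}{2\ell}.$$
Slack is additive over blocks of coordinates.

**Interpolation theorem** (Taylor, Hendrickx and Glineur [22]). *A finite family of jets comes from a convex function with $\ell$-Lipschitz gradient if and only if every ordered pair has nonnegative slack.*

We also use two standard inequalities for a nonnegative $1$-smooth function:
$$\|\nabla f(\theta)\|^2\le 2f(\theta),\qquad f(\theta')\le 2f(\theta)+\|\theta-\theta'\|^2. \tag{2}$$

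## IV. Impact of Staleness and Accumulation

### A. The Mean Lag

Let $d_k=2(K-k)/M$ and $d=d_1$. The number $d_k$ equals the averaged level of staleness of module $k$ in [1]. Define
$$h=\frac{\gamma}{1-\beta},\qquad m=d+\frac{\beta}{1-\beta},\qquad \rho=h\Big(m+\frac12\Big). \tag{3}$$

Block $k$ of $g^{t,j}$ arrives at update $t+\lfloor (j+2(K-k))/M\rfloor$. Momentum then spreads a total step $h$ over the following updates, with weights $(1-\beta)\beta^r$. We may therefore view each gradient as applied after a random *lag*. For uniform $j$, the lag is the sum of $\lfloor d_k\rfloor$, a Bernoulli variable with mean $d_k-\lfloor d_k\rfloor$, and an independent geometric variable. Its mean in module 1 is $m$.

Let $P(r)$ and $Q(r)$ be the block-diagonal matrices of the probabilities that the lag equals $r$ and is at least $r$. Their entries on module $k$ are $P_k(r)$ and $Q_k(r)$. Let $Q^j(r)$ be the version of $Q(r)$ for fixed $j$. With $\zeta_0=0$, iteration (1) becomes
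$$\zeta_{t+1}=\zeta_t-\frac hM\sum_j g^{t,j},\qquad \theta_t=\zeta_t+\frac hM\sum_j\sum_{r\ge1}Q^j(r)\,g^{t-r,j}. \tag{4}$$

Suppose that a coordinate of module $k$ receives the same gradient from all batches of an update. We call its trajectory the *response* to that gradient sequence. Writing $\hat P_k(z)=\sum_rP_k(r)z^{-r}$, the transfer function is
$$W_k(z)=-\frac{h\hat P_k(z)}{z-1}=-\frac h{z-1}+h\sum_{r\ge1}Q_k(r)z^{-r}.$$
For $z=e^{i\omega}\ne1$,
$$\operatorname{Re}W_k(z)=\rho-h(d-d_k)-h\sum_{r\ge1}Q_k(r)(1-\cos r\omega). \tag{5}$$

### B. Two Routes to Overfitting

If $\rho>1$, then $\operatorname{Re}W_1>1$ at low frequencies. Curvature that varies in time can then amplify a faint record of the training set. A fixed convex loss can imitate such curvature if other coordinates move enough to act as a clock.

There are two clocks. The first is the descent itself, which has speed of order $1/N$ once all samples have been seen. It supports a record of squared size $1/N^2$. The second is the batch noise, whose total energy is of order $1/B$. The next section shows that both can be exploited and that, for $\rho$ near $1$, nothing larger is possible.

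## V. Generalization Analysis

**Assumption 1.** Every $f(\cdot;x)$ is nonnegative and convex, with $1$-Lipschitz gradient.

**Assumption 2.** There is a $\theta^*$ with $\|\theta^*\|\le1$ and $f(\theta^*;x)=0$ for all $x$.

For smoothness $L$ and radius $D$, replace $\gamma$ by $\gamma L$ and multiply the losses by $LD^2$. Throughout, $c,C,B_0,n_0$ are positive constants that depend only on $(\gamma,\beta,d)$. The values of $c$ and $C$ may change between lines.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\rho<1$. For every $B$ and every $T\le n$,*
$$\mathbb E F(\bar\theta_T)\le C/T .$$

*Proof.* See supplementary material A. ∎

This baseline follows from standard tools. The main results concern $\rho>1$.

**Theorem 2.** *Let $\rho>1$, $n\ge n_0$, $B_0\le B\le n$ and $CN\le T\le n^2$. There is a finite-dimensional problem satisfying Assumptions 1 and 2 on which, with probability at least $1-C/n$,*
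$$\min\{F(\bar\theta_T),F(\theta_T)\}\ge c\Big(\frac1B+\frac1{N^2}\Big).$$

*Proof.* See supplementary material B. ∎

The problem may depend on $n$, $T$ and the parameters of ADL. At a fixed batch size $B\ge B_0$, the theorem gives constant test loss after $O(\ln n)$ epochs, however large $n$ is.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $m>0$. There is a $\rho^\dagger>1$, depending only on $(\beta,d)$, such that the following holds for $1\le\rho\le\rho^\dagger$, $n\ge n_0$ and $B_0\le B\le n$. For every $T$,*
$$\mathbb E F_S(\bar\theta_T)\le C/T.$$
*For every $T\le n$,*
$$\mathbb E F(\bar\theta_T)\le C\Big(\frac{n^{1/10}}T+\frac1B+\frac1{N^2}\Big).$$

*Proof.* See supplementary material C. ∎

Since $1/B+1/N^2\ge(n\ln n)^{-2/3}$, Theorems 2 and 3 match at $T=n$.

**Corollary 1.** *Let $m>0$, $1<\rho\le\rho^\dagger$, $n\ge n_0$ and $C\ln n\le B\le n$. Over all problems satisfying Assumptions 1 and 2,*
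$$\sup\mathbb E F_S(\bar\theta_n)=O\Big(\frac1n\Big),\qquad \sup\mathbb E F(\bar\theta_n)=\Theta\Big(\frac1B+\Big(\frac B{n\ln n}\Big)^2\Big).$$

In this regime, the best batch size has order $(n\ln n)^{2/3}$ and gives test loss of order $(n\ln n)^{-2/3}$. At $B=n$ the test loss has order $1/\ln^2n$. The bound on the training loss shows none of this.

The corollary varies $B$ at fixed $d$, for example through $b$. Increasing $M$ at fixed $K$ and $\gamma$ also lowers $\rho$. The condition $\rho<1$ of Theorem 1 reads
$$\frac{4(K-1)}M<\frac{2(1-\beta)}\gamma-\frac{1+\beta}{1-\beta}.$$
When the right side is positive, enough accumulation therefore removes both batch-size terms.

## VI. Conclusion

For realizable smooth convex losses, the batch size of ADL does not limit generalization when $\rho<1$. Just above this level, the worst-case test loss follows a U-shaped law in the batch size. The lower bound holds for every $\rho>1$. We have proved the matching upper bound only for $\rho\le\rho^\dagger$, and we have not tracked how $\rho^\dagger$ or the constants vary with the staleness.

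## Supplementary material A: Proof of Theorem 1

Let $(\delta_t,\zeta_t)$ satisfy (4) with inputs $u^{t,j}$ in place of $g^{t,j}$, and with $\zeta_0=\delta_0$. Suppose $\mathbb E\|u^{t,j}\|^2\le\sigma_t^2$, and let $\bar u_t$ be the mean over $j$.

Module 1 has the largest entry of every $Q^j(r)$. Minkowski's inequality therefore gives
$$(\mathbb E\|\delta_t-\zeta_t\|^2)^{1/2}\le h\sum_{r\ge1}Q_1(r)\sigma_{t-r}.$$
Expand $\|\zeta_{t+1}\|^2$, and use $2\sigma_t\sigma_{t-r}\le\sigma_t^2+\sigma_{t-r}^2$ and $\sum_{r\ge1} Q_1(r)=m$. This yields
$$\mathbb E\|\zeta_T\|^2+2h\sum_{t<T}\big(\mathbb E\langle\delta_t,\bar u_t\rangle-\rho\sigma_t^2\big)\le\|\delta_0\|^2. \tag{6}$$

First take $\delta_t=\theta_t-\theta^*$, and let $\sigma_t^2$ be the second moment of the gradient of one draw. Cocoercivity and convexity give $\mathbb E\langle\delta_t,\bar u_t\rangle\ge\max\{\sigma_t^2,\mathbb EF_S(\theta_t)\}$. By (6), $\sum_t\mathbb EF_S(\theta_t)\le C$.

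Next let $\theta'_t$ be the run with the same indices and with $x_i$ replaced by an independent copy $x_i'$. Take $\delta_t=\theta_t-\theta_t'$. Let $u$ be the gradient difference for one draw, and put $\sigma_t^2=\mathbb E\|u\|^2$. If the drawn index is not $i$, then $\langle\delta_t,u\rangle\ge\|u\|^2$. Otherwise, by (2),
$$\|u\|^2-\langle\delta_t,u\rangle\le6f(\theta_t;x_i)+6f(\theta_t';x_i')+\tfrac12\|\delta_t\|^2 .$$
By symmetry,
$$\mathbb E\langle\delta_t,\bar u_t\rangle\ge\sigma_t^2-\frac1n\Big(12\,\mathbb EF_S(\theta_t)+\frac12\mathbb E\|\delta_t\|^2\Big).$$
Also $\mathbb E\|\delta_T\|^2\le2\mathbb E\|\zeta_T\|^2+C\sum_{t<T}\sigma_t^2$. Hence (6) gives
$$\mathbb E\|\delta_T\|^2\le\frac Cn\Big(1+\sum_{t<T}\mathbb E\|\delta_t\|^2\Big).$$
By Grönwall's inequality, $\mathbb E\|\delta_t\|^2\le C/n$ for $t\le n$. Finally, (2) gives
$$\mathbb EF(\bar\theta_T)=\mathbb Ef(\bar\theta_T';x_i)\le2\mathbb EF_S(\bar\theta_T)+C/n\le C/T.\qquad∎$$

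## Supplementary material B: Proof of Theorem 2

All active coordinates lie in module 1. Write $W=W_1$, $q=\lfloor d\rfloor$ and $\varphi=d-q$. We prescribe jets along all typical runs, verify their slack, and interpolate.

There are two constructions, which differ in their clock. The first gives $c/N^2$. The second gives $c/B$ when $B\le n^{3/4}$. This suffices, because $1/B\le1/N^2$ when $B>n^{3/4}$ and $n$ is large.

### Step 1: Bursts

Fix $\ell\in(1/\rho,1)$. All slacks in this proof use this $\ell$. By (5) and continuity, there is a $z_0$ with $|z_0|>1$ and $\operatorname{Re}W(z_0)>1/\ell$.

Identify $\mathbb R^2$ with $\mathbb C$. Set $c_0=1$ and $c_a=p_a/W(z_0)$ for $a\ge1$, where $p$ is the response to $c$. This is a valid recursion, since $p_a$ depends only on earlier gradients. Note that $p_0=0$.

If $c$ were bounded, its generating function would satisfy $\hat c(z)(1-W(z)/W(z_0))=1$ for $|z|>1$. This fails at $z_0$, so $c$ is unbounded.

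Put $w_a=\langle c_a,p_a\rangle-|c_a|^2/\ell$. Then
$$w_0=-1/\ell,\qquad w_a=(\operatorname{Re}W(z_0)-1/\ell)|c_a|^2\ge0\quad(a\ge1).$$
Choose $R$ such that
$$\sum_{a=1}^Rw_a\ge\frac{16}\ell,\qquad \sum_{a=0}^Rc_a\ne0 .$$
Reset $c_a=0$ for $a>R$, and redefine $p$ and $w$ accordingly. Now $p_a$ converges geometrically to $p_\infty=-h\sum_ac_a\neq0$. All three sequences are zero for $a<0$.

A *burst* with real amplitude $\alpha$ and age $a$ is the jet $(\alpha p_a,\alpha c_a,\frac12\alpha^2\langle c_a,p_a\rangle)$. The slack between two bursts in one complex coordinate is
$$\tfrac12\alpha^2w_a+\tfrac12\alpha'^2w_{a'}-\alpha\alpha'\langle c_{a'},p_a-c_a/\ell\rangle. \tag{7}$$
When $a=a'$, this equals $\frac12w_a(\alpha-\alpha')^2$.

### Step 2: Scenarios, memory and record

Let $x$ be uniform on $X=\{1,\dots,n^3\}$, and put $T_1=\lceil2N\rceil+q+1$. A *scenario* is an $n$-element set $A\subset X$ together with a choice in $A$ of all draws up to update $T$. We require:

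- **(S1)** Every element of $A$ arrives at module 1 before update $T_1$.
- **(S2)** In the second construction only, the draws arriving at any two updates contain at most $\varepsilon_1B$ equal pairs. The constant $\varepsilon_1$ is fixed in Step 4.

We check that the actual run is a scenario with probability at least $1-C/n$. The samples fail to be distinct with probability at most $1/n$. Condition (S1) fails with probability at most $n(1-1/n)^{2n\ln n}\le1/n$.

For (S2), consider at most $2B$ draws, where $B\le n^{3/4}$. Some index appears 30 times with probability at most $n(2n^{-1/4})^{30}$. At least $\varepsilon_1B/30$ draws repeat an earlier one with probability at most $4^B(2n^{-1/4})^{\varepsilon_1B/30}$. Both bounds are below $n^{-5}$ for $n\ge n_0$ and $B\ge B_0$. A union bound over pairs of updates finishes the check.

For each scenario, each $t\le T$ and each $x\in X$, we now define a jet block by block. A prime refers to a second scenario at time $t'$, with the same $x$.

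**Memory block.** This block is $y\in\mathbb R^X$. Its jets are those of the function
$$\frac\mu2\|y\|^2-\sigma y(x),\qquad \sigma^2=c_\sigma/T,$$
along the run. Here $\mu\le\ell/2$ and $c_\sigma$ are small constants. Let $\mathbf n_s\in\mathbb N^X$ count the draws arriving at update $s$. By (1),
$$y_t=\frac\sigma BY_t,\qquad Y_t=\sum_{a\ge1}\chi_a\mathbf n_{t-a},$$
where $\chi_0=0$ and
$$\sum_a\chi_az^{-a}=\frac{\gamma}{(z-1)(1-\beta/z)+\gamma\mu z^{-q}(1-\varphi+\varphi/z)} .$$

At $\mu=0$ we have $\chi_a=h(1-\beta^a)$. For small $\mu>0$ there is one simple real pole $\lambda<1$ near $1$, and the other poles are near $0$ or $\beta$. The residue theorem gives
$$\chi_a=h_\mu\lambda^a+O\big(((1+\beta)/2)^a\big)$$
uniformly in small $\mu$, with $h_\mu\to h$. Together with continuity in $\mu$ for the first finitely many $a$, this lets us fix $\mu$ so that $\chi_a\ge c\lambda^a$ for all $a\ge1$. The sequence $\chi$ is also summable and eventually strictly decreasing.

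The linear term does not affect slack. The memory slack is therefore at least
$$\frac\mu4\|y_t-y'_{t'}\|^2. \tag{8}$$

**Record block.** This block has one complex coordinate for each pair consisting of an $n$-element subset of $X$ and a time $s\le T$. In a scenario with set $A$, coordinate $(A,s)$ carries a burst of age $t-s$ and amplitude $\alpha_s$. All other coordinates carry the zero jet. With $\varrho=2^{1/(2R)}$, set
$$\alpha_s=\alpha\varrho^{\min\{s-T_2,\,0\}}\quad\text{for }T_1\le s\le T_{\rm end},$$
and $\alpha_s=0$ otherwise. Here $T_2$ is a large constant multiple of $T_1$. The numbers $\alpha\le1$ and $T_{\rm end}$ depend on the construction. The hypothesis on $T$ lets us assume $T\ge4T_2$.

Suppose first that $t=t'$. If $A=A'$, the record slack is zero. If $A\ne A'$, it equals $\sum_aw_a\alpha_{t-a}^2$. This sum is nonnegative if $\alpha_t=0$. It is also nonnegative if $t\ge T_1+R$, because then $\alpha_{t-a}^2\ge\alpha_t^2/2$ for $a\le R$.

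In the remaining case, $T_1\le t<T_1+R$ and the sum is at least $-C\varrho^{2(T_1-T_2)}$. By (S1), a point of $A\setminus A'$ shows that
$$\|y_t-y'_t\|\ge c(\sigma/B)\lambda^{T_1}\ge c\,(\lambda e^{-2})^{T_1}.$$
Here we used $T\le n^2$, $B\le n$ and $T_1\ge\ln n$. For $T_2/T_1$ large enough, we conclude that
$$\text{record slack}\ge-\frac\mu8\|y_t-y_t'\|^2\qquad(t=t'). \tag{9}$$

For arbitrary times, put $\bar\alpha_t=\max_{t-R\le s\le t}\alpha_s$. Since $p$ is bounded, (7) gives
$$\text{record slack}\ge-C(\bar\alpha_t^2+\bar\alpha_{t'}^2). \tag{10}$$
The clock must compensate for (10) when $t\ne t'$.

### Step 3: The descent clock

In the first construction, take $T_{\rm end}=T_2$ and $T_3=T_2+R+1$. Put $\varsigma=1/(4hT_3)$, $\epsilon=\min\{1/2,\ell h/8\}$ and
$$\varsigma_t=\varsigma\big(1-\epsilon\varrho^{2(\max\{t,T_1-1\}-T_3)}\big),\qquad 0\le t\le T_3 .$$
Let $u_t$ be the scalar response to the gradients $-\varsigma_t$. For large $n$, its increments lie in $[h\varsigma/4,h\varsigma]$ when $T_1-1\le t<T_3$.

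Define a convex function $\Phi$ through its derivative. Up to $u_{T_1-1}$, let $\Phi'=-\varsigma_0$. From there to $u_{T_3}$, interpolate the points $(u_t,-\varsigma_t)$ linearly. Then let $\Phi'$ increase with slope $\ell/2$ until it vanishes at a point $u^*$, and keep it zero afterwards. Normalize $\Phi(u^*)=0$.

The function $\Phi$ is $(\ell/2)$-smooth, and $u^*\le1/2$ for large $n$. ADL on $\Phi$ follows $u_t$ up to time $T_3$ and never decreases. The clock block carries the jets of $\Phi$ along this run.

Because $\Phi$ is $(\ell/2)$-smooth, its slack is at least half its Bregman divergence. If two points lie on opposite sides of $(u_{i-1},u_i)$, with $T_1\le i\le T_3$, their slack in either order is therefore at least
$$\tfrac14(\varsigma_{i-1}-\varsigma_i)(u_i-u_{i-1})\ge c\,\varrho^{2(i-T_3)}/T_3^2. \tag{11}$$

Let $t'<t$. The right side of (10) is zero if $t<T_1$ or $t'\ge T_3$. Otherwise apply (11) with $i=\min\{t,T_3\}$. For $\alpha=c/T_3$ with $c$ small, (11) compensates for (10). Together with (8) and (9), this shows that the three blocks have nonnegative total slack for every pair.

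### Step 4: The noise clock

In the second construction, take $T_{\rm end}=T$. Choose $a_0\ge1$ such that $\chi$ decreases strictly from $a_0$ on, and $\chi_a>\chi_{a_0}$ for $1\le a<a_0$. Then there is an $\eta>0$ with
$$|\chi_a-\chi_{a'}|\ge3\eta\qquad(a_0\le a\le a_0+R,\ \ a'\ge0,\ \ a'\ne a). \tag{12}$$

Let $\psi:\mathbb R\to[0,1]$ be $(1/\eta)$-Lipschitz, equal to $1$ within distance $\eta$ of $\chi_{a_0}$, and equal to $0$ at distance at least $2\eta$. Put $\psi_s(x)=\psi(Y_s(x))$, let $I_s$ be its support, and set $s_0=a_0+q+1$.

The clock has a complex coordinate for every $s_0\le s\le T$ and every $\tilde x\in X$. That coordinate carries a burst of age $t-s$ and amplitude $\kappa(\sigma/B)\psi_s(\tilde x)$. The small constant $\kappa$ is fixed below.

**Claim.** *For any $\varepsilon\in(0,1)$, we can choose $\varepsilon_1$ so that every scenario satisfies the following for $s_0\le s\le t\le T$:*
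$$\frac B2\le\|\psi_s\|^2\le2B,\qquad \#\{x\in I_s:|Y_t(x)-\chi_{a_0+t-s}|>\eta\}\le\varepsilon B. \tag{13}$$

*Proof.* Let $E$ be the support of $\mathbf n_{s-a_0}$. By (S2), $(1-\varepsilon_1)B\le|E|\le B$ and
$$\sum_{x\in E}|Y_t(x)-\chi_{a_0+t-s}|\le\varepsilon_1B\sum_a\chi_a .$$
So all but $C\varepsilon_1B$ points of $E$ have error at most $\eta$. Taking $t=s$ gives the lower bound on $\|\psi_s\|^2$.

It remains to show $|I_s\setminus E|\le\varepsilon B/2$. Choose $R'\ge a_0$ with $\sum_{a>R'}\chi_a\le\varepsilon\eta/4$. Ages above $R'$ contribute more than $\eta$ to $Y_s(x)$ for at most $\varepsilon B/4$ points. At most $R'^2\varepsilon_1B$ points arrive more than once at ages $1,\dots,R'$. For any other $x\notin E$, the value $Y_s(x)$ is within $\eta$ of some $\chi_a$ with $a\ge0$ and $a\ne a_0$. By (12), such an $x$ is not in $I_s$. Taking $\varepsilon_1$ small proves the claim. ∎

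If $t=t'$, only age zero can contribute negative clock slack. By (7), that slack is at least $-\kappa^2\|y_t-y_t'\|^2/(2\ell\eta^2)$. For small $\kappa$, (8) compensates for both this and (9).

Now let $t\ne t'$. If both times are below $s_0$, the clock and record jets vanish and there is nothing to prove. Otherwise, we show that memory and clock together have slack at least $cB$, in units of $(\sigma/B)^2$. Let $\varepsilon_2$ be a small constant with $\varepsilon_2\le\varepsilon\eta^2$.

*Case 1: $\|Y_t-Y'_{t'}\|^2\ge\varepsilon_2B$.* By (7) and (13), the clock slack is at least $-C\kappa^2B$. For small $\kappa$, (8) gives the required bound.

*Case 2: $\|Y_t-Y'_{t'}\|^2<\varepsilon_2B$.* The coordinate sum of $Y_t$ is the same in all scenarios. At time $t$ it increases by $B((1-\varphi)\chi_{t-q}+\varphi\chi_{t-q-1})$, where $\chi_a=0$ for $a<0$.

Suppose that $s_0\le\max\{t,t'\}<s_0+R$. Then the coordinate sums of $Y_t$ and $Y'_{t'}$ differ by at least $cB$, while their supports have size at most $CB$. For small $\varepsilon_2$ this contradicts Cauchy–Schwarz. Hence $\max\{t,t'\}\ge s_0+R$, and the later jet contains bursts of all ages $0,\dots,R$.

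A cross term in (7) occurs only for launch times $s$ with $t'-R\le s\le t'$ and $s\le t$. For such $s$, (12) and (13) show that all but $2\varepsilon B$ points of $I_s\cap I_s'$ satisfy $|Y_t(x)-Y'_{t'}(x)|\ge\eta$. Therefore
$$\langle\psi_s,\psi'_s\rangle\le|I_s\cap I_s'|\le2\varepsilon B+\varepsilon_2B/\eta^2\le3\varepsilon B .$$
By (7) and (13), the clock slack is at least
$$\kappa^2\Big(\frac B4\cdot\frac{16}\ell-\frac{2B}\ell-C\varepsilon B\Big)\ge\kappa^2B$$
for small $\varepsilon$. Here $C$ depends only on the burst.

We choose $\varepsilon$ first, then $\varepsilon_1$ and $\varepsilon_2$, and then $\kappa$. In the original units, both cases give slack at least $c\sigma^2/B$. This compensates for (10) when $\alpha^2$ is a small constant multiple of $\sigma^2/B$. Again the total slack is nonnegative for every pair.

### Step 5: Realizability and test loss

Add a reference jet with zero gradient and zero value. Its point is zero in the three blocks, except that it equals $u^*$ in the descent clock.

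We claim that these blocks have total slack at least $-C\sigma^2$ against the reference, in either order, with $C$ independent of $c_\sigma$. For the memory this follows from $\|y_t\|\le C\sigma$. For the bursts of the second construction it follows from (7) and (13). In the first construction, Step 3 applies with the reference regarded as time $\infty$.

Add one more scalar block, with constant gradient $-\tau$, where $\tau=1/(8hT)$. Its response $o_t$ lies in $[0,1/8]$. Give it the value $\tau(1/4-o_t)$ and the reference point $1/2$. Its slack between two times is zero. Its slack against the reference, in either order, is at least
$$\tau/8-\tau^2/(2\ell)\ge\tau/16$$
for large $T$. This exceeds $C\sigma^2$ when $c_\sigma$ is small.

For each $x$, the interpolation theorem now gives an $\ell$-smooth convex function $f_0(\cdot;x)$ with all the prescribed jets. Its minimum value is $0$, attained at the reference point $\theta^*$, and $\|\theta^*\|\le1$. Let $\theta^A$ denote the record coordinates labelled $A$, and define
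$$f(\theta;x)=f_0(\theta;x)+\frac{1-\ell}2\sum_{A\not\ni x}\|\theta^A\|^2 .$$
This loss satisfies Assumptions 1 and 2.

Suppose the run is a scenario with set $A$. For $x\in A$, the added term has zero gradient at every prescribed point of this scenario. By induction, ADL follows those points.

A fresh sample lies outside $A$ with probability at least $1/2$, so $F(\theta)\ge\frac{1-\ell}4\|\theta^A\|^2$. For $s\le T/2$ and large $T$, both $p_{T-s}$ and $\frac1T\sum_{t<T}p_{t-s}$ have modulus at least $|p_\infty|/3$. Hence
$$\min\{F(\bar\theta_T),F(\theta_T)\}\ge c\sum_{s\le T/2}\alpha_s^2 .$$
In the first construction the sum is at least $\alpha^2\ge c/N^2$. In the second it is at least $cT\alpha^2\ge c/B$. ∎

## Supplementary material C: Proof of Theorem 3

Since $m>0$, we have $h_*=1/(m+\frac12)<2$. Restrict $h$ to $[h_*,(h_*+2)/2]$. All constants below are uniform on this interval. We have $Q_k(1)\ge\max\{\beta,\min\{d_k,1\}\}$, so (5) gives, for every module,
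$$\operatorname{Re}W_k(z)\le\rho-c|z-1|^2\qquad(|z|=1,\ z\ne1). \tag{14}$$

Write $g_t=\nabla F_S(\theta_t)$, with $g_t=0$ for $t<0$. Put $Dg_t=g_{t+1}-g_t$ and $\Delta_t=\theta_{t+1}-\theta_t$.

Let $\nu_t=\frac1M\sum_j(g^{t,j}-g_t)$. Define $\nu_t^+$ in the same way, but keep in module $k$ only the batches whose arrival delay is $\lfloor d_k\rfloor+1$. Given $S$ and the past, both vectors are centered. By (2), each has conditional second moment at most $2F_S(\theta_t)/B$. Put
$$\Xi=\sum_t(\|\nu_t\|^2+\|\nu_t^+\|^2).$$

The word "noise" denotes a sum of convolutions of $\nu$ and $\nu^+$ with kernels of total norm at most $C$. The squared norms of such a sequence sum to at most $C\Xi$. By (4),
$$\Delta_t=-h(P*g)_t+\text{noise},\quad \theta_t=\zeta_t+h(Q*g)_t+\text{noise},\quad \zeta_{t+1}=\zeta_t-h(g_t+\nu_t). \tag{15}$$
These convolutions are causal, and $Q*g$ uses only $r\ge1$.

### Step 1: The training loss

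Fix $t_1$, and let $\tilde g$ equal $g$ before time $t_1$ and zero from then on. Put
$$G=\mathbb E\sum_t\|\tilde g_t\|^2,\qquad H=\mathbb E\sum_{t\in\mathbb Z}\|D\tilde g_t\|^2,\qquad I=\mathbb E\sum_{t<t_1}\langle\theta_t-\theta^*,g_t\rangle .$$
Cocoercivity gives $I\ge G$, and convexity gives $I\ge\sum_{t<t_1}\mathbb EF_S(\theta_t)$. So the part of $\mathbb E\Xi$ before $t_1$ is at most $4I/B$.

Expand $\mathbb E\|\zeta_{t+1}-\theta^*\|^2$ using (15), and sum. Parseval's identity, (14) and Cauchy–Schwarz give
$$\frac1{2h}\mathbb E\|\zeta_{t_1}-\theta^*\|^2+I\le C+\rho G-cH+\frac{CI}{\sqrt B}. \tag{16}$$

Next sum the descent inequality
$$F_S(\theta_{t+1})\le F_S(\theta_t)+\langle g_t,\Delta_t\rangle+\tfrac12\|\Delta_t\|^2. \tag{17}$$
Since $h$ is bounded away from $0$ and $2$,
$$-h\operatorname{Re}\hat P_k+\tfrac12h^2|\hat P_k|^2\le-c+C|z-1|^2. \tag{18}$$
It follows that $G\le C(1+H+I/\sqrt B)$. Substituting in (16) and using $G\le I$, we obtain, for some constant $c'\in(0,1)$,
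$$I\le C+(\rho-c'+C/\sqrt B)\,I.$$
If $\rho\le1+c'/2$ and $B\ge B_0$, then $I\le C$. Since $t_1$ was arbitrary,
$$\sum_t\mathbb E\big(F_S(\theta_t)+\|g_t\|^2\big)\le C,\qquad \mathbb E\Xi\le C/B. \tag{19}$$
By convexity, this proves the bound on the training loss.

We record a crude conditional version for later use. Let $\mathcal I$ be the indices drawn in the first $t_0$ updates. Given $\mathcal I$, the same calculation holds except for the terms with $t<t_0$. These are bounded by $C^{t_0+1}$, because the iterates grow at most geometrically. Thus (15) and (16) give
$$\mathbb E[F(\bar\theta_T)\mid\mathcal I]\le\tfrac12\sup_t\mathbb E[\|\theta_t-\theta^*\|^2\mid\mathcal I]\le C^{t_0+1}. \tag{20}$$

### Step 2: Local quadratic forms

Fix $\vartheta\in(\sqrt\beta,1)$, and put $e_a=\sum_t\vartheta^{|t-a|}\|g_t\|^2$. A *local form* is an expression
$$\mathcal Q_t(g)=\sum_{i,j}\langle g_{t+i},A_{ij}g_{t+j}\rangle,$$
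where each $A_{ij}$ is scalar on every module and $\|A_{ij}\|\le C\vartheta^{2(|i|+|j|)}$. Its *symbol* is $\sum_{i,j}A_{ij}\cos((i-j)\omega)$. The symbol differs from its value at $\omega=0$ by at most $C|z-1|^2$.

**Lemma 1.** *If the symbol is nonpositive and $g$ is square-summable, then*
$$\sum_{a\le t<a'}\mathcal Q_t(g)\le C(e_a+e_{a'}).$$
*This includes $a'=\infty$, with $e_\infty=0$.*

*Proof.* Let $\tilde g=g\mathbf 1_{[a,a')}$. Parseval's identity gives $\sum_{t\in\mathbb Z}\mathcal Q_t(\tilde g)\le0$. The $(i,j)$ terms of $\mathcal Q_t(\tilde g)$ and $\mathbf 1_{[a,a')}(t)\mathcal Q_t(g)$ differ only when $t+i$ and $t+j$ both lie within $|i|+|j|$ of an endpoint. Their total difference is therefore at most $\|A_{ij}\|\vartheta^{-|i|-|j|}(e_a+e_{a'})$. Summing over $i,j$ proves the lemma. ∎

### Step 3: The remaining variation of the gradient

Put $H_a=\sum_{t\ge a}\|Dg_t\|^2$. Consider the slacks of $F_S$, with $\ell=1$, for the time pairs $(t+2,t)$, $(t,t+1)$ and $(t+1,t+2)$. Add them, and add $\Lambda\ge0$ times the cocoercivity inequality. The function values cancel, leaving
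$$\begin{aligned}0\le{}&\langle Dg_t,\Delta_t\rangle+\langle g_{t+2}-g_t,\Delta_{t+1}\rangle+\Lambda\big(\langle Dg_t,\Delta_t\rangle-\|Dg_t\|^2\big)\\&-\tfrac12\big(\|Dg_t\|^2+\|Dg_{t+1}\|^2+\|g_{t+2}-g_t\|^2\big).\end{aligned}$$
Substitute (15). The part without noise is a local form, with symbol
$$|z-1|^2\operatorname{Re}\big[(2+\Lambda+z)(W_k-1)\big].$$
Since $(z-1)W_k=-h\hat P_k$, inequality (14) bounds this real part by
$$(3+\Lambda)(\rho-1-c|z-1|^2)-h+C|z-1|^2 .$$
Choose $\Lambda$ large, and then $\rho^\dagger\in(1,1+c'/2]$ close enough to $1$ that $h$ stays in its interval and this bound is at most $-h/2$.

The noise is paired only with differences of gradients. Lemma 1 therefore gives $\frac h2H_a\le Ce_a+C\sqrt{H_a\Xi}$, and so
$$H_a\le C(e_a+\Xi). \tag{21}$$
Now sum (17) from $a$ onwards. By (18), Lemma 1 and (21),
$$\sum_{t\ge a}\|g_t\|^2\le C\big(F_S(\theta_a)+e_a+\Xi\big). \tag{22}$$

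Let $t_*=\lfloor\min\{\sqrt n,N/20\}\rfloor$. By (19), some $a\le t_*/3$ has $\mathbb E(F_S(\theta_a)+e_a)\le C/t_*$. Then (22) gives
$$\sum_{t\ge2t_*/3}\mathbb Ee_t\le C\big(1/t_*+1/B+\vartheta^{t_*/3}\big).$$
Pigeonhole once more, and use (21) and $1/n\le1/B$. We obtain a deterministic $t_0\in[2t_*/3,t_*]$ with
$$\mathbb E(e_{t_0}+H_{t_0}+\Xi)\le C\big(N^{-2}+B^{-1}\big). \tag{23}$$

### Step 4: Replacing a sample that is drawn late

Let $\mathcal I$ be the indices drawn in the first $t_0$ updates, and let $U$ be the set of indices missing from $\mathcal I$. Write $\tilde{\mathbb E}=\mathbb E[\cdot\mid\mathcal I]$.

Fix $i\in U$. Use primes for the run with the same indices and with $x_i$ replaced by an independent copy $x_i'$. Given $\mathcal I$, the two runs are exchangeable. Their batch gradients agree before time $t_0$.

Put $\delta_t=\theta_t-\theta_t'$ and $\tilde\zeta_t=\zeta_t-\zeta_t'$. Put $u_t=g_t-g_t'$ for $t\ge t_0$, and $u_t=0$ earlier. These sequences satisfy (15), with the noise differences also set to zero before $t_0$. For $a\ge t_0$, let
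$$V_a=H_{t_0}+e_{t_0}+e_a+\Xi .$$

Fix $r=\lceil m\rceil+1$. By (15),
$$\tilde\zeta_t=\delta_{t+r}+h\sum_{j=0}^{r-1}u_{t+j}-h(Q*u)_{t+r}+\text{noise}.$$
The batch noise is still centered for $t\ge t_0$. Hence
$$\tilde{\mathbb E}\|\tilde\zeta_{t+1}\|^2-\tilde{\mathbb E}\|\tilde\zeta_t\|^2=\tilde{\mathbb E}\big[-2h\langle u_t,\delta_{t+r}\rangle+\mathcal Q_t(u)+\langle u_t,\text{noise}\rangle+h^2\|\nu_t-\nu_t'\|^2\big],$$
where
$$\mathcal Q_t(u)=h^2\Big\langle u_t,\ u_t-2\sum_{j=0}^{r-1}u_{t+j}+2(Q*u)_{t+r}\Big\rangle.$$
At $\omega=0$, the symbol of this form is at most $h^2(1-2(r-m))\le-h^2$. So it is everywhere at most $-h^2+C|z-1|^2$. Apply Lemma 1, and absorb the products with the noise into $-h^2\sum\|u_t\|^2$. Using (15) to pass from $\tilde\zeta_a$ to $\delta_a$, we get
$$\tilde{\mathbb E}\|\delta_a\|^2\le-4h\sum_{t_0\le t<a}\tilde{\mathbb E}\langle u_t,\delta_{t+r}\rangle+C\,\tilde{\mathbb E}V_a. \tag{24}$$

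We now bound the sum in (24) by quantities measured along each run separately. Let
$$\mathcal D_t=F_S(\theta_{t+r})-F_S(\theta_t)-\langle g_t,\theta_{t+r}-\theta_t\rangle.$$
Convexity of $F_S$ between $\theta_t$ and $\theta'_{t+r}$ gives
$$-\langle g_t,\delta_{t+r}\rangle\le\mathcal D_t+F_S(\theta'_{t+r})-F_S(\theta_{t+r}).$$
Add the corresponding inequality for the primed run. The losses of the common samples cancel, and (2) gives
$$-\langle u_t,\delta_{t+r}\rangle\le\mathcal D_t+\mathcal D_t'+\frac{f(\theta_{t+r};x_i)+f(\theta'_{t+r};x_i')+2\|\delta_{t+r}\|^2}n. \tag{25}$$

Moreover, $\mathcal D_t\le\langle g_{t+r}-g_t,\theta_{t+r}-\theta_t\rangle$. Without its noise, the right side is a local form whose symbol vanishes at $\omega=0$. Its noise is paired with a gradient difference. Lemma 1 therefore gives
$$\sum_{t_0\le t<a}\mathcal D_t\le CV_a.$$

For $a\le t<a+r$, (15) gives $\|\delta_t\|^2\le2\|\delta_{a-1}\|^2+C(V_a+V_a')$. Combining these bounds with (24) and (25),
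$$\tilde{\mathbb E}\|\delta_a\|^2\le C\,\tilde{\mathbb E}\Big[V_a+\frac1n\sum_{t\ge0}f(\theta_t;x_i)\Big]+\frac Cn\sum_{t<a}\tilde{\mathbb E}\|\delta_t\|^2 .$$
Apply Grönwall's inequality to the partial sums. Since $T\le n$ and $\sum_ae_a\le C\sum_t\|g_t\|^2$,
$$\frac1T\sum_{a<T}\tilde{\mathbb E}\|\delta_a\|^2\le C\,\tilde{\mathbb E}\Big[H_{t_0}+e_{t_0}+\Xi+\frac1T\sum_t\big(\|g_t\|^2+f(\theta_t;x_i)\big)\Big]. \tag{26}$$

### Step 5: The test loss

The primed run is independent of $x_i$. By exchangeability, (2) and convexity,
$$\tilde{\mathbb E}F(\bar\theta_T)=\tilde{\mathbb E}f(\bar\theta'_T;x_i)\le\frac1T\sum_{t<T}\tilde{\mathbb E}\big[2f(\theta_t;x_i)+\|\delta_t\|^2\big].$$
Thus $\tilde{\mathbb E}F(\bar\theta_T)$ is also bounded by the right side of (26), for every $i\in U$. Averaging over $U$ replaces $f(\theta_t;x_i)$ by at most $(n/|U|)F_S(\theta_t)$.

There are $Bt_0\le(n\ln n)/20$ draws in $\mathcal I$, so
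$$\mathbb E|U|=n(1-1/n)^{Bt_0}\ge n^{9/10}.$$
Changing one draw changes $|U|$ by at most one. By the bounded differences inequality, $|U|<n^{9/10}/2$ has probability at most $\exp(-n^{3/4})$. By (20) and $t_0\le\sqrt n$, this event contributes at most $C/n$ to $\mathbb EF(\bar\theta_T)$.

On the complementary event, $n/|U|\le2n^{1/10}$. Taking expectations and using (19) and (23) gives
$$\mathbb EF(\bar\theta_T)\le C\Big(\frac{n^{1/10}}T+\frac1B+\frac1{N^2}\Big).\qquad∎$$
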